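\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\As}{A_{\rm sys}}
\newcommand{\Bs}{B_{\rm sys}}
\newcommand{\im}{\operatorname{im}}

\title{A Short Proof of the Structural Controllability Theorem\\ for Networked Relative Coupling Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Zhang, Xia and Zhai on directed networks of identical single-input-single-output (SISO) subsystems coupled through output differences. Provided that some subsystem has no external input, such a network is structurally controllable exactly when the subsystem is controllable and observable and every vertex can be reached from an input. We give a short proof that uses only the two standard controllability tests. Placing the weights $1,2,3,\dots$ on a spanning forest gives each subsystem poles that no earlier subsystem of its tree has, and this excludes every linear relation among the states. A dimension count then yields the same authors' criteria for multiple-input-multiple-output (MIMO) subsystems without fixed modes, for both equally and differently weighted channels. In these two cases we also show that reachability of all vertices alone excludes parameter-dependent uncontrollable modes, for any number of driven subsystems.
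\end{abstract}

\section{Introduction}

In a networked relative coupling system (NRCS), each subsystem responds to weighted differences between its neighbors' outputs and its own. Consensus protocols and mechanical networks are typical instances. Since the weights are often uncertain, it is natural to ask whether some choice of them, and hence almost every choice, makes the network controllable. This property is called structural controllability.

For single integrators the answer is a connectivity condition (Goldin \& Raisch, 2013; Zhao et al., 2015; Kazemi et al., 2019). In particular, a directed tree driven at its root is controllable exactly when edges in different branches have different weights; see Zhao et al.\ (2015, Prop.~1) and the earlier work cited there. For high-order subsystems with fixed weights, Hara et al.\ (2009) characterized controllability in the identical SISO case. Fuhrmann and Helmke (2013), Wang et al.\ (2016) and Xue and Roy (2021) treated MIMO subsystems. Independent free weights were considered by Xue and Roy (2019) and Commault and Kibangou (2020).

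Zhang, Xia and Zhai (2021), cited below as ZXZ, characterized the structural controllability of NRCSs with identical SISO subsystems. Their proof grows a tree one vertex at a time. Each step uses a $4\times4$ block partition, a Schur complement and a case distinction, and selects a new weight that moves the new eigenvalues away from two recursively defined sets. The shortest alternative that we know combines two separate theorems, namely the criterion of Hara et al.\ (2009) and the single-integrator result. A third route, used by ZXZ for MIMO subsystems and by Zhang et al.\ (2020) for undirected and mixed graphs, relies on the linear parameterization theorem of Corfmat and Morse (1976).

In this paper we prove the theorem without any of these ingredients. One scalar recursion gives the transfer functions from the input to all states, and inspecting one pole finishes the proof (Section~\ref{sec:siso}). The weights are explicit and do not depend on the subsystem. We keep the reduction to a spanning forest used by ZXZ. The choice of distinct weights comes from the single-integrator literature, and telling subsystems apart by their poles is a classical device for composite systems (Gilbert, 1963). Our contribution is to observe that these ideas suffice for the whole theorem.

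The later sections are not needed for that proof. They derive the MIMO theorems of ZXZ (Sections~\ref{sec:equal} and~\ref{sec:diff}) and their sufficient condition for heterogeneous SISO subsystems (Section~\ref{sec:het}). Along the way, their Proposition~1 is extended to input-reachable networks with several driving vertices, a case that they left open.

\emph{Notations:} We write $\sigma(M)$, $\operatorname{adj}M$ and $\im M$ for the spectrum, adjugate and complex column space of $M$. The Kronecker product is $\otimes$, and $\mathbf e_i$ is the $i$th unit column of length $N$.

\section{Problem formulation}

\subsection{Motivating example}

Let a force act on a unit mass, and let two other unit masses follow it:
\[
\ddot y_1=u,\qquad \ddot y_2=p_2(y_1-y_2),\qquad \ddot y_3=p_3(y_1-y_3).
\]
The transfer functions from $u$ to the three positions are
\[
\frac1{s^2},\qquad \frac{p_2}{s^2(s^2+p_2)},\qquad \frac{p_3}{s^2(s^2+p_3)}.
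\]
If $p_2=p_3$, the followers move identically from rest. If $0,p_2,p_3$ are distinct, a nonzero combination of the position and velocity of a follower has a pole that the other two masses cannot cancel. The general proof repeats this observation.

\subsection{Problem statement}

Let $\mathcal G=(\{1,\dots,N\},\mathcal E)$ be a digraph without self-loops, and let $\mathcal I_u$ be a set of vertices, called driving vertices. Put $\delta_i=1$ for $i\in\mathcal I_u$ and $\delta_i=0$ otherwise. Fix $A\in\mathbb R^{n\times n}$, $B=[b_1,\dots,b_r]\in\mathbb R^{n\times r}$, and $C\in\mathbb R^{r\times n}$ with rows $c_1,\dots,c_r$. The NRCS is
\begin{align}
\dot x_i&=Ax_i+Bv_i,\label{eq:sub}\\
v_{ik}&=\sum_{j:(j,i)\in\mathcal E}l^{[k]}_{ij}\,c_k(x_j-x_i)+\delta_iu_{ik},\qquad k=1,\dots,r,\label{eq:coup}
\end{align}
with real weights $l^{[k]}_{ij}$. Let $L_k$ be the Laplacian of channel $k$: it has zero row sums, and its off-diagonal $(i,j)$ entry is $-l^{[k]}_{ij}$ if $(j,i)\in\mathcal E$ and zero otherwise. Let $\Delta$ have the columns $\mathbf e_i$, $i\in\mathcal I_u$. The state and input matrices of the network are
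\begin{equation}\label{eq:lump}
\As=I_N\otimes A-\sum_{k=1}^rL_k\otimes b_kc_k,\qquad \Bs=\Delta\otimes B.
\end{equation}
Following ZXZ, we distinguish SISO subsystems ($r=1$), equally weighted channels ($L_1=\dots=L_r$ is imposed), and differently weighted channels (all weights are free).

\begin{definition}
The NRCS is \emph{structurally controllable} if $(\As,\Bs)$ is controllable for some admissible weights.
\end{definition}

\section{Preliminaries}

\textbf{Graphs:} The network is \emph{globally input-reachable} if every vertex is the end of a directed path, possibly of length zero, from a driving vertex. In that case, give each non-driving vertex $i$ a parent $\pi(i)$, namely its predecessor on a shortest path from $\mathcal I_u$. The edges $(\pi(i),i)$ form a \emph{spanning forest}, by which we always mean disjoint directed trees that cover all vertices and whose roots are the driving vertices.

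\medskip\noindent
\textbf{Controllability tests:} Each of the following conditions is equivalent to controllability of a pair $(F,G)$ (Kailath, 1980).
\begin{enumerate}
\item[(T1)] No constant row $w\ne0$ satisfies $w(sI-F)^{-1}G\equiv0$.
\item[(T2)] The matrix $[\lambda I-F,\,G]$ has full row rank for every $\lambda\in\mathbb C$.
\end{enumerate}
The first is Kalman's rank test, since the expansion of $w(sI-F)^{-1}G$ at infinity has the coefficients $wF^jG$. The second is the PBH test. Its dual says that $(A,c)$ is observable if and only if $c$ annihilates no eigenvector of $A$.

\section{NRCSs with SISO subsystems}\label{sec:siso}

Here $r=1$, and we write $b=B$ and $c=C$. The following is Theorem~1 of ZXZ.

\begin{theorem}\label{thm:main}
Let $r=1$ and $|\mathcal I_u|<N$. Structural controllability of \eqref{eq:sub}--\eqref{eq:coup} is equivalent to the following two conditions together:
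\begin{enumerate}
\item[1)] the subsystem $(A,b,c)$ is controllable and observable;
\item[2)] the network is globally input-reachable.
\end{enumerate}
\end{theorem}

\begin{proof}
(Necessity) Start from the zero state. Each $x_i$ stays in the reachable subspace of $(A,b)$, and the states of unreachable vertices stay zero. So controllability requires 2) and the controllability of $(A,b)$. If $Az=\lambda z$ and $cz=0$ with $z\ne0$, then $\lambda I-\As$ annihilates the $N$ independent vectors $\mathbf e_i\otimes z$. Since $\Bs$ has fewer than $N$ columns, (T2) fails.

(Sufficiency) Put
\[
d=\det(sI-A),\qquad \varphi=\operatorname{adj}(sI-A)\,b,\qquad m=c\varphi .
\]
We recall why $d$ and $m$ have no common zero. By (T1), the $n$ entries of $\varphi$ are a basis of the polynomials of degree less than $n$, so $\varphi$ vanishes nowhere. Since $(sI-A)\varphi=db$, a common zero $\lambda$ would make $\varphi(\lambda)$ an eigenvector of $A$ annihilated by $c$.

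Give weight zero to all edges outside a spanning forest. The trees are then uncoupled and have separate inputs, so it suffices to treat one tree. Number its vertices $1,2,\dots$ so that $\pi(i)<i$. Put $p_i=i-1$ and $d_i=d+p_im$, and give the edge $(\pi(i),i)$ the weight $p_i$.

Write the transfer function from $u_1$ to $v_i$ as $d\,\xi_i$. By \eqref{eq:sub}, the transfer function to $x_i$ is $\varphi\xi_i$. Thus \eqref{eq:coup} reads $d\,\xi_1=1$ and $d\,\xi_i=p_im(\xi_{\pi(i)}-\xi_i)$, that is,
\begin{equation}\label{eq:rec}
\xi_1=\frac1{d_1},\qquad \xi_i=\frac{p_im}{d_i}\,\xi_{\pi(i)}\quad(i>1).
\end{equation}
By (T1), we must show that $\sum_iw_i\varphi\,\xi_i\not\equiv0$ for constant rows $w_i$ that are not all zero.

Let $k$ be the last index with $w_k\ne0$. The polynomial $w_k\varphi$ is nonzero and has degree less than $n=\deg d_k$, so $w_k\varphi/d_k$ has a pole $\lambda$. Then $d_k(\lambda)=0$, and $m(\lambda)\neq0$ because otherwise $d(\lambda)=0$ as well. Hence
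\[
d_i(\lambda)=(p_i-p_k)\,m(\lambda)\ne0\qquad(i<k).
\]
By \eqref{eq:rec}, the functions $\xi_1,\dots,\xi_{k-1}$ and $d_k\xi_k$ are finite and nonzero at $\lambda$. So the term $(w_k\varphi/d_k)(d_k\xi_k)$ has a pole at $\lambda$ and no other term does. The sum is therefore not zero.
\end{proof}

\begin{remark}
The proof uses only that $p_1=0$ and that the $p_i$ are distinct. Thus any distinct nonzero weights on a spanning forest, with zero weights elsewhere, work for all controllable and observable SISO subsystems at once. No recursive weight design is needed. The assumption $|\mathcal I_u|<N$ enters only in the necessity of observability.
\end{remark}

The known single-integrator result is a special case, which we record for later use.

\begin{corollary}\label{cor:L}
If the network is globally input-reachable and $L$ is its Laplacian, then $(L,\Delta)$ is controllable for an open dense set of weights.
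\end{corollary}

\begin{proof}
The sufficiency proof with $A=0$ and $b=c=1$ gives one controllable pair $(-L,\Delta)$. So some maximal minor of the Kalman matrix of $(L,\Delta)$ is a nonzero polynomial in the weights.
\end{proof}

\section{NRCSs with MIMO subsystems and equal channel weights}\label{sec:equal}

Let $L_1=\dots=L_r=L$, so that $\As=I_N\otimes A-L\otimes BC$. Put
\[
\Psi=\bigcap_{l\in\mathbb R}\sigma(A+lBC)\subseteq\sigma(A).
\]
Xue and Roy (2021) call the elements of $\Psi$ network-invariant modes. For diagonalizable $L$ with $(L,\Delta)$ controllable, they showed that other modes do not obstruct controllability. A dimension count gives this for every $L$. It starts from the matrix form of the PBH test used by Wang et al.\ (2016).

\begin{lemma}\label{lem:rank}
If $(L,\Delta)$ is controllable and $\lambda\notin\Psi$, then $[\lambda I-\As,\Bs]$ has full row rank.
\end{lemma}

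\begin{proof}
Choose $l$ such that $M=\lambda I-A-lBC$ is invertible. Let $[w_1,\dots,w_N]$ be a left null vector of $[\lambda I-\As,\Bs]$, and let $W$ be the $N\times n$ matrix with rows $w_i$. Then
\[
WM=-(L^{\intercal}+lI)WBC,\qquad \Delta^{\intercal}WB=0 .
\]
For $V=\im(WB)$, the first equation gives
\[
V\subseteq\im W=\im(WM)\subseteq(L^{\intercal}+lI)V .
\]
The last space has dimension at most $\dim V$, so all these spaces coincide. Thus $V$ is $L^{\intercal}$-invariant and lies in $\ker\Delta^{\intercal}$. If it were nonzero, it would contain an eigenvector of $L^{\intercal}$, contrary to (T2). Hence $\im W=V=0$.
\end{proof}

Theorem~2 of ZXZ follows at once.

\begin{theorem}\label{thm:equal}
Let the channels be equally weighted and let $\Psi=\emptyset$. Then structural controllability is equivalent to global input-reachability.
\end{theorem}

\begin{proof}
(Necessity) Starting from zero, the states of unreachable vertices stay zero.
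(Sufficiency) Take $L$ from Corollary~\ref{cor:L}, and apply Lemma~\ref{lem:rank} and (T2).
\end{proof}

To discuss the case $\Psi\ne\emptyset$, regard the vector $p$ of free weights as indeterminate. Let $\chi(s,p)=\det(sI-\As)$, and let $\Gamma(s,p)$ be the greatest common divisor in $\mathbb R[s,p]$ of the maximal minors of $[sI-\As,\Bs]$. Since $\Gamma$ divides $\chi$, we may take it to be monic in $s$. In the terminology of ZXZ, the NRCS has \emph{no parameter-dependent uncontrollable mode} if $\Gamma$ does not depend on $p$. Their Proposition~1 is the next statement under the stronger assumption that a single driving vertex reaches all vertices.

\begin{proposition}\label{prop:equal}
Let the channels be equally weighted and let the network be globally input-reachable. Then there is no parameter-dependent uncontrollable mode. Moreover, the NRCS is structurally controllable if and only if, for each $\lambda\in\Psi$, some weights give $[\lambda I-\As,\Bs]$ full row rank.
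\end{proposition}

\begin{proof}
By Corollary~\ref{cor:L} and Lemma~\ref{lem:rank}, all zeros of $\Gamma(\cdot,p)$ lie in $\Psi$ for a dense set of $p$. Only finitely many monic polynomials of a given degree have this property. The continuous map $p\mapsto\Gamma(\cdot,p)$ therefore has finite range, and is constant because the weight space is connected.

The rank conditions are necessary by (T2). If each holds for some weights, then each holds on an open dense set. Any point common to these finitely many sets and the set in Corollary~\ref{cor:L} gives a controllable network, by Lemma~\ref{lem:rank}.
\end{proof}

\section{NRCSs with MIMO subsystems and different channel weights}\label{sec:diff}

Now each edge $\varepsilon$ carries independent weights $p_{\varepsilon,1},\dots,p_{\varepsilon,r}$, and $\chi$ and $\Gamma$ are polynomials in $s$ and all of these. The triple $(A,B,C)$ has \emph{no fixed mode} if $\bigcap_K\sigma(A+BKC)=\emptyset$, where $K$ ranges over the real diagonal matrices (Wang \& Davison, 1973).

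For $K=\operatorname{diag}(\kappa_1,\dots,\kappa_r)$, the substitution
\begin{equation}\label{eq:subst}
L_k=\kappa_kL\qquad(k=1,\dots,r)
\end{equation}
turns \eqref{eq:lump} into the equally weighted NRCS with subsystem $(A,B,KC)$. Xue and Roy (2021) noted that such a rescaling can remove network-invariant modes. We use it to reduce this section to the preceding one.

For a polynomial $f(s,p)$, let $f_\varepsilon$ be the result of setting the weights of all edges other than $\varepsilon$ to zero. The following fact is needed only for Statement 1) below.

\begin{lemma}\label{lem:edge}
The polynomial $\chi$ has degree at most one in each weight. If $\chi$ depends on $p_{\varepsilon,k}$, then so does $\chi_\varepsilon$.
\end{lemma}

The proof is given in the appendix. The next result is Theorem~3 of ZXZ, without their assumption that every $c_k\ne0$ and, in Statement 1), without their assumption that $(A,B)$ is controllable.

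\begin{theorem}\label{thm:diff}
Let the channels be differently weighted.
\begin{enumerate}
\item[1)] A globally input-reachable NRCS has no parameter-dependent uncontrollable mode.
\item[2)] If $(A,B,C)$ has no fixed mode, then structural controllability is equivalent to global input-reachability.
\end{enumerate}
\end{theorem}

\begin{proof}
1) For each real diagonal $K$, the substitution \eqref{eq:subst} turns $\Gamma$ into a common divisor of the maximal minors of an equally weighted NRCS. By Proposition~\ref{prop:equal}, the result does not depend on $L$, so it equals $\Gamma(s,0)$. Every weight assignment supported on one edge has the form \eqref{eq:subst}. Hence $\Gamma_\varepsilon=\Gamma(s,0)$ for every $\varepsilon$.

Write $\chi=\Gamma f$ and suppose that $\Gamma$ depends on $p_{\varepsilon,k}$. Then so does $\chi$, while $f$ does not, by the degree bound in Lemma~\ref{lem:edge}. So $\chi_\varepsilon=\Gamma(s,0)f_\varepsilon$ does not depend on $p_{\varepsilon,k}$, contradicting the second assertion of that lemma.

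2) Necessity holds as in Theorem~\ref{thm:equal}. For each $\lambda\in\sigma(A)$, the polynomial $\det(\lambda I-A-BKC)$ in $\kappa_1,\dots,\kappa_r$ is nonzero by hypothesis. Choose a real diagonal $K$ at which none of these polynomials vanishes. Then $\sigma(A)\cap\sigma(A+BKC)=\emptyset$, so Theorem~\ref{thm:equal} applies to $(A,B,KC)$. Substitution \eqref{eq:subst} gives the required weights.
\end{proof}

\section{Extension to heterogeneous subsystems}\label{sec:het}

The pole argument also covers SISO subsystems of different dynamics and orders $n_i\ge1$:
\begin{equation}\label{eq:het}
\dot x_i=A_{[i]}x_i+b_{[i]}\Big(\delta_iu_i+\sum_{j:(j,i)\in\mathcal E}l_{ij}\,(c_{[j]}x_j-c_{[i]}x_i)\Big).
\end{equation}
This recovers Corollary~3 of ZXZ. Here the chosen weights depend on the subsystems.

\begin{corollary}
If every $(A_{[i]},b_{[i]},c_{[i]})$ is controllable and observable and the network is globally input-reachable, then \eqref{eq:het} is structurally controllable.
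\end{corollary}

\begin{proof}
Reduce to one tree and define $d_{[i]},\varphi_{[i]},m_{[i]}$ as in Section~\ref{sec:siso}. The polynomials $d_{[i]}$ and $m_{[i]}$ have no common zero, so in particular $m_{[i]}\not\equiv0$. With $p_1=0$ and $d_i=d_{[i]}+p_im_{[i]}$, the transfer function to $x_i$ is $\varphi_{[i]}\xi_i$, where
\[
\xi_1=\frac1{d_1},\qquad \xi_i=\frac{p_i\,m_{[\pi(i)]}}{d_i}\,\xi_{\pi(i)}\quad(i>1).
\]
For $k=2,3,\dots$, choose $p_k\ne0$ so that $d_k$ shares no zero with $\prod_{i<k}d_im_{[i]}$. This is possible because each zero of the product excludes at most one value of $p_k$. If $k$ is the last index with $w_k\neq0$, then $\xi_1,\dots,\xi_{k-1}$ and $d_k\xi_k$ are finite and nonzero at each pole of the nonzero strictly proper function $w_k\varphi_{[k]}/d_k$. So $\sum_iw_i\varphi_{[i]}\xi_i$ has a pole, and (T1) applies.
\end{proof}

\section{Conclusions}

For identical SISO subsystems, the structural controllability theorem for NRCSs follows from the recursion \eqref{eq:rec} and the inspection of one pole. Its single-integrator case, a dimension count and a rescaling of the channels give the two MIMO criteria, under their respective fixed-mode assumptions. When those assumptions fail, global input-reachability still excludes parameter-dependent uncontrollable modes. Rank tests at finitely many eigenvalues of $A$ then remain, and we have not reduced them to graph conditions.

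\section*{Appendix: Proof of Lemma~\ref{lem:edge}}

For $a=(\varepsilon,k)$ with $\varepsilon=(j,i)$, put $g_a=\mathbf e_i\otimes b_k$ and $h_a=(\mathbf e_i-\mathbf e_j)^{\intercal}\otimes c_k$. Then
\[
sI-\As=I_N\otimes(sI-A)+\sum_ap_ag_ah_a .
\]
Define a square matrix $H$ over $\mathbb R(s)$ by $H_{aa'}=h_a\big(I_N\otimes(sI-A)^{-1}\big)g_{a'}$. For $a'=(\varepsilon',k')$ with $\varepsilon'=(j',i')$, we have
\begin{equation}\label{eq:H}
H_{aa'}=\mu_{\varepsilon\varepsilon'}\,c_k(sI-A)^{-1}b_{k'},\qquad
\mu_{\varepsilon\varepsilon'}=(\mathbf e_i-\mathbf e_j)^{\intercal}\mathbf e_{i'},\qquad \mu_{\varepsilon\varepsilon}=1 .
\end{equation}
The identity $\det(I+XY)=\det(I+YX)$ and the expansion in principal minors give
\begin{equation}\label{eq:minors}
\chi=\det(sI-A)^N\sum_S\det H[S]\prod_{a\in S}p_a ,
\end{equation}
where $H[S]$ is the principal submatrix on the index set $S$. This proves the degree bound.

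Draw an arc $a\to a'$ whenever $H_{aa'}\not\equiv0$, and count loops as cycles. The nonzero terms of the Leibniz expansion of $\det H[S]$ correspond to the coverings of $S$ by disjoint cycles. Thus, if $\chi$ depends on $p_a$ with $a=(\varepsilon,k)$, then $a$ lies on a cycle. By \eqref{eq:H}, replacing every edge label on this cycle by $\varepsilon$ gives a closed walk through $a$ inside $T=\{\varepsilon\}\times\{1,\dots,r\}$.

Let $S$ be the vertex set of a shortest cycle through $a$ inside $T$. In any covering of $S$ by disjoint cycles, the cycle through $a$ must use all of $S$, by minimality. It must also visit each vertex at the step equal to its distance from $a$ inside $T$, since otherwise it could be shortened. The covering is therefore unique, and $\det H[S]\not\equiv0$. As $a\in S\subseteq T$, formula \eqref{eq:minors} shows that $\chi_\varepsilon$ depends on $p_a$. \qed

\section*{References}
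\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Commault, C., \& Kibangou, A. (2020). Generic controllability of networks with identical SISO dynamical nodes. \emph{IEEE Transactions on Control of Network Systems}, 7.

Corfmat, J.-P., \& Morse, A. S. (1976). Structurally controllable and structurally canonical systems. \emph{IEEE Transactions on Automatic Control}, 21.

Fuhrmann, P. A., \& Helmke, U. (2013). Reachability, observability and strict equivalence of networks of linear systems. \emph{Mathematics of Control, Signals, and Systems}, 25.

Gilbert, E. G. (1963). Controllability and observability in multivariable control systems. \emph{Journal of SIAM, Series A: Control}.

Goldin, D., \& Raisch, J. (2013). On the weight controllability of consensus algorithms. \emph{European Control Conference}.

Hara, S., Hayakawa, T., \& Sugata, H. (2009). LTI systems with generalized frequency variables: A unified framework for homogeneous multi-agent dynamical systems. \emph{SICE Journal of Control, Measurement, and System Integration}, 2, 299--306.

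Kailath, T. (1980). \emph{Linear Systems}. Prentice-Hall.

Kazemi, M., Zamani, M., \& Chen, Z. (2019). Structural controllability of a consensus network with multiple leaders. \emph{IEEE Transactions on Automatic Control}, 64. arXiv:1803.05091.

Wang, L., Chen, G., Wang, X., \& Tang, W. K. S. (2016). Controllability of networked MIMO systems. \emph{Automatica}, 69. arXiv:1505.01255.

Wang, S.-H., \& Davison, E. J. (1973). On the stabilization of decentralized control systems. \emph{IEEE Transactions on Automatic Control}, 18.

Xue, M., \& Roy, S. (2019). Structural controllability of linear dynamical networks with homogeneous subsystems. \emph{IFAC-PapersOnLine}, 52.

Xue, M., \& Roy, S. (2021). Modal barriers to controllability in networks with linearly coupled homogeneous subsystems. \emph{IEEE Transactions on Automatic Control}, 66, 6187--6193. arXiv:1805.01995.

Zhang, Y., Xia, Y., Gao, H., \& Zhang, G. (2020). Structural controllability of undirected diffusive networks with vector-weighted edges. arXiv:2003.03981.

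Zhang, Y., Xia, Y., \& Zhai, D. (2021). Structural controllability of networked relative coupling systems. \emph{Automatica}, 128. arXiv:1911.06450.

Zhao, B., Guan, Y., \& Wang, L. (2015). Leader selection and weight adjustment for controllability of multi-agent systems. arXiv:1503.05913.

\endgroup
\end{document}
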